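\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Distant Clusters in Quantum Marginal Relaxations:\\ Approximate Collapse at Large Girth and Message Passing Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ground state energy of a local Hamiltonian can be bounded from below by optimising over locally consistent reduced density matrices. These may be placed on all sets of $t$ sites or, far more cheaply, only on small neighbourhoods in the interaction graph. We ask how much the clusters of distant sites add. For 2-local Hamiltonians of fixed local dimension on bounded-degree graphs of sufficiently large girth $g$, we prove that balls of constant radius do as well as all clusters of up to $e^{\gamma g}$ sites, to within $\epsilon$ per term of unit norm. The radius and $\gamma>0$ depend only on $\epsilon$, the degree and the local dimension; the proof does not give explicit values. The main step shows that marginals which are consistent on such balls are approximately realised by quantum states on graph covers with a bounded number of sheets. Examples show that the error cannot be removed, that the radius must grow as $\epsilon\to0$, and that the exponential dependence on $g$ is optimal up to the value of $\gamma$. We also prove that the optimal dual messages can be chosen with $\mathcal O(1)$ norm whenever the local dimension, interactions, cluster sizes and number of clusters per site are bounded. This removes the assumption on messages from the runtime guarantees of Lin, Rivera Cardoso and Bondesan.
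\end{abstract}

\section{Introduction}

Much of what is known about an interacting quantum system begins with its ground state energy $E_0$. Computing it to high precision is \textsf{QMA}-hard \cite{KSV}, so one usually tries to enclose it between two bounds. Any trial state gives an upper bound. Lower bounds come from enlarging the set of quantum states to a set over which one can optimise efficiently.

A simple enlargement, which goes back to Anderson \cite{And}, keeps only the reduced density matrices on some clusters of sites and asks that they agree where the clusters overlap \cite{PH,KSDN,FFS}. Lin, Rivera Cardoso and Bondesan \cite{LRB} recently studied two choices of clusters. The \emph{full} hierarchy $\mathbb L_t$ uses every set of $t$ sites, and so has $\binom nt$ matrix variables on $n$ sites. A \emph{geometrically local} hierarchy uses only sites that are close in the interaction graph; on a chain, intervals of length $t$ give the sets $\mathbb Y_t$. The second choice has $\mathcal O(n)$ variables, and they solve it by message passing in linear time, provided that the optimal messages are bounded. In their experiments on random chains, $\mathbb L_3$ improves on $\mathbb Y_3$ but is itself beaten by $\mathbb Y_4$.

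On a chain or a Euclidean lattice, distant clusters can improve the energy per site only slightly, because the system can be cut into small pieces at little cost. No such argument is available on an expanding graph. There, a constant fraction of every small region lies on its boundary, and the geometrically local bound can stay an extensive distance below $E_0$ until the clusters are large enough to contain cycles.

For classical spins, this situation is understood through graph covers. Every rational point of the first-level relaxation comes from an actual configuration on a finite cover of the graph \cite{VK,Von}. On suitable graphs of large girth, even polynomially high levels of the Sherali--Adams hierarchy, the classical counterpart of $\mathbb L_t$, retain large gaps \cite{CMM}. These results use the fact that consistent distributions on a tree can always be glued. Quantum marginals cannot be glued even on three sites, so each increase of the radius brings new constraints. This suggests the following question: on a locally tree-like graph, does a fixed radius already capture what the much larger, non-geometric clusters can certify?

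\subsection{Contributions and related work}

We answer this question and prove two accompanying results. Throughout, the local dimension $d$ and the maximum degree $\Delta$ are fixed.

\paragraph{Approximate collapse of the full hierarchy.}
For every $\epsilon>0$ there are a radius $r$ and a constant $\gamma>0$ with the following property (Theorem~\ref{thm:collapse}). On every graph of sufficiently large girth $g$, marginals that are consistent on balls of radius $r$ are $\epsilon$-close, on each edge, to a point of $\mathbb L_t$, for all $t\le e^{\gamma g}$. For logarithmic girth, this reaches $t=n^{\Omega(1)}$. The guarantees for quantum marginal relaxations in \cite{FFS,LRB} rest on small boundaries, commuting terms or weak interactions, none of which is assumed here. The closest classical results are the Sherali--Adams gaps of Charikar, Makarychev and Makarychev \cite{CMM}, whose construction for Unique Games we adapt in the last step of the proof, and their extension to all constraint satisfaction problems at $\Omega(\log n/\log\log n)$ levels by Ghosh and Tulsiani \cite{GT}.

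\paragraph{Quantum states on graph covers.}
The main step is Theorem~\ref{thm:cover}. At large girth, marginals that are consistent on large enough balls are close to averaged marginals of quantum states on covers. Neither the radius nor the number of sheets depends on the graph. This is a quantum version of the theorem of Vontobel and Koetter \cite{VK}, and is related to the approximation of invariant classical processes on trees by finite graphs \cite{EL,BLS}. Huang and Vontobel \cite{HV} studied covers for the Bethe partition function of a given double-edge factor graph. In our setting no tensor network is given, and one has to be extracted from the marginals.

\paragraph{Bounded messages.}
The runtimes in \cite{LRB} are conditional on the optimal messages having $\mathcal O(1)$ norm, which is checked there numerically. We prove that such optimal messages exist for every cluster family of bounded size and incidence, with no condition on the girth (Theorem~\ref{thm:messages}). At logarithmic girth, linear-time message passing therefore matches level $n^{\Omega(1)}$ of the full hierarchy up to any fixed error per site.

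\subsection{Organisation}

Section~\ref{sec:marginals} defines the marginal sets and compares them. Section~\ref{sec:energy} draws the consequences for ground state energies and gives examples that limit possible improvements. Section~\ref{sec:algorithm} treats message passing. The longer proofs are collected in Appendix~\ref{app}.

\section{Marginals on graphs and on their covers}\label{sec:marginals}

\subsection{Marginal sets}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices, none of them isolated, and maximum degree at most $\Delta$. Its girth is the length of its shortest cycle, and is infinite for a forest. Each vertex carries a qudit of dimension $d$. A family of density matrices $(\mu_A)$, indexed by sets of sites, is \emph{consistent} if $\Tr_{A\setminus A'}\mu_A=\mu_{A'}$ whenever $A'\subseteq A$ are both indices.

\begin{definition}[Full and geometrically local sets]
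For $t\ge2$, $\mathbb L_t(G)$ is the set of tuples $(\mu_e)_{e\in E}$ that extend to a consistent family on all sets of at most $t$ sites. For $r\ge1$, $\mathbb B_r(G)$ is the set of tuples that extend to a consistent family on all subsets of balls of radius $r$.
\end{definition}

The first set is the one defined in \cite{LRB}. On a chain, the second is their interval set $\mathbb Y_{2r+1}$, projected to the edges. Clearly $\mathbb L_t(G)\subseteq\mathbb B_r(G)$ as soon as every ball of radius $r$ has at most $t$ sites. We measure distances by the worst edge,
\[
\|\mu-\mu'\|:=\max_{e\in E}\|\mu_e-\mu'_e\|_1 .
\]

\subsection{Marginals from covers}

Orient the edges of $G$ arbitrarily. An \emph{$M$-cover} $\tilde G$ is specified by a permutation $\sigma_e$ of $[M]$ for each edge $e=(u,v)$. Its vertex set is $V\times[M]$, and $(u,y)$ is joined to $(v,\sigma_e(y))$.

\begin{definition}[Cover marginals]
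For a quantum state $\rho$ on the qudits of an $M$-cover, let
\[
\rho^{\rm av}_e:=\frac1M\sum_{y\in[M]}\rho_{(u,y),(v,\sigma_e(y))},\qquad e=(u,v).
\]
$\mathbb M^{(M)}(G)$ is the convex hull of the tuples $(\rho^{\rm av}_e)_{e\in E}$, over all $M$-covers and all states.
\end{definition}

This set is compact, and taking disjoint copies shows that $\mathbb M^{(M)}(G)\subseteq\mathbb M^{(kM)}(G)$. If the girth exceeds $4r$, then
\begin{equation}\label{eq:easy}
\mathbb M^{(M)}(G)\subseteq\mathbb B_r(G)\qquad\text{for every }M.
\end{equation}
Indeed, if $A$ lies in a ball of radius $r$, any two of its points are joined by a unique path of length at most $2r$. These paths form a subtree, which has $M$ disjoint lifts. Averaging the marginals of $\rho$ over the corresponding lifts of $A$ gives a consistent family.

Our first result is an approximate converse to \eqref{eq:easy}.

\begin{theorem}[Realisation on covers]\label{thm:cover}
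For all $\Delta$, $d$ and $\epsilon>0$ there are integers $r$ and $M$ such that the following holds. If $G$ has maximum degree at most $\Delta$ and girth greater than $4r$, then for every $\mu\in\mathbb B_r(G)$ there is $\mu'\in\mathbb M^{(M)}(G)$ with $\|\mu-\mu'\|\le\epsilon$.
\end{theorem}

The idea is to take the marginals apart and reassemble them. To take an edge apart, we delete it and give each endpoint an auxiliary system, called a \emph{leg}, such that a suitable postselection on the two legs would restore the edge marginal. The legs are pieces of the canonical purifications of the two sides. This leaves all marginals on either side exactly unchanged, so errors do not accumulate when the operation is repeated. To reassemble, we take $M$ copies of every vertex and weakly test many pairs of legs, joining a pair whenever its test succeeds. The outcomes of the tests determine the cover.

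The second ingredient is classical. On a graph of large girth one can choose a random sheet above each site of a small set, consistently for all small sets, so that neighbouring sites almost always receive neighbouring lifts. Distinct sites receive distinct qudits of the cover, so nothing has to be cloned. This gives our main result.

\begin{theorem}[Approximate collapse]\label{thm:collapse}
For all $\Delta$, $d$ and $\epsilon>0$ there are integers $r,g_0$ and a constant $\gamma>0$ such that the following holds. Let $G$ have maximum degree at most $\Delta$ and girth at least $g\ge g_0$, and let $2\le t\le e^{\gamma g}$. Then for every $\mu\in\mathbb B_r(G)$ there is $\mu'\in\mathbb L_t(G)$ with $\|\mu-\mu'\|\le\epsilon$.
\end{theorem}

Both theorems rely on a compactness argument, and we obtain no explicit upper bound on $r$ or lower bound on $\gamma$.

\section{Consequences for the ground state energy}\label{sec:energy}

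\subsection{Comparison of the hierarchies}

Let $H=\sum_{e\in E}h_e$, with on-site terms absorbed into the edges, and put $|H|:=\sum_e\|h_e\|$. Denote by $f_t^*$ and $b_r^*$ the minima of $\sum_e\Tr(h_e\mu_e)$ over $\mathbb L_t(G)$ and $\mathbb B_r(G)$. Both are lower bounds to $E_0(H)$. On a cover, let $\tilde H$ be the Hamiltonian that places $h_e$ on every lift of $e$, and define
\[
E_{\rm cov}(H):=\inf_M\ \min_{M\text{-covers}}\ \frac{E_0(\tilde H)}M .
\]
The inner minimum is the minimum of the energy over $\mathbb M^{(M)}(G)$. Applying the two theorems to an optimiser in $\mathbb B_r(G)$, and using \eqref{eq:easy}, gives the following.

\begin{corollary}\label{cor:energy}
With the constants and hypotheses of Theorem~\ref{thm:cover},
\[
b_r^*\le E_{\rm cov}(H)\le b_r^*+\epsilon|H| .
\]
With the constants and hypotheses of Theorem~\ref{thm:collapse},
\[
f_t^*\le b_r^*+\epsilon|H| .
\]
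\end{corollary}

The first statement identifies what the geometrically local hierarchy computes at large girth. It also applies to other methods. Suppose that a procedure returns a valid lower bound $\ell(G,H)$ on every input and satisfies $\ell(\tilde G,\tilde H)=M\ell(G,H)$ for all $M$-covers. This identity holds whenever anonymous vertices exchange messages deterministically along the edges, for any number of rounds, and $\ell$ is the sum of their outputs \cite{Ang}. Then $\ell\le E_{\rm cov}$. Under the hypotheses of Theorem~\ref{thm:cover}, such a procedure cannot exceed $b_r^*$ by more than $\epsilon|H|$.

\subsection{Where distant clusters do help}

The next examples concern the three parameters $\epsilon$, $r$ and $t$ in turn.

\begin{proposition}\label{prop:sharp}
Fix $r\ge1$.
\begin{enumerate}
\item[(a)] There is a chain of $2r+2$ sites with $d=4$ for which $b_r^*=0<f_3^*$.
\item[(b)] For $h_e=(X\otimes X+Y\otimes Y)/2$ on a cycle of $n>4r$ qubits, and $2\le t<n$,
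\[
\frac{f_t^*-b_r^*}{n}\ge\frac{\pi}{12(r+1)^2}-\mathcal O(1/t).
\]
\item[(c)] There are $6$-regular graphs of arbitrarily large girth $g$ on which $h_e=Z\otimes Z$ gives $f_t^*-b_r^*\ge|H|/4$ for some $t\le5^{3g/2}$.
\end{enumerate}
\end{proposition}

By (a), the dominance of $\mathbb Y_4$ over $\mathbb L_3$ observed in \cite{LRB} is not a general inclusion: three-site clusters can detect frustration that even $\mathbb Y_{n-1}$ misses. By (b), the radius in Theorem~\ref{thm:collapse} must be $\Omega(\epsilon^{-1/2})$, in line with the inverse-square errors found numerically for critical chains \cite{KSDN}. By (c), which is the usual classical example, the range of $t$ cannot grow faster than exponentially in the girth.

\section{Distributed algorithm}\label{sec:algorithm}

We recall the dual problem solved in \cite{LRB}. Let $C$ be a family of nonempty clusters with Hermitian terms $h_c$. For each inclusion $f\subsetneq c$ in $C$ there is a Hermitian message $\nu_{c\to f}$ supported on $f$. Omitting identity factors, set
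\[
\theta_c(\nu)=h_c-\sum_{f\subsetneq c}\nu_{c\to f}+\sum_{c'\supsetneq c}\nu_{c'\to c},
\qquad
Q_\beta(\nu)=-\frac1\beta\sum_{c\in C}\ln\Tr e^{-\beta\theta_c(\nu)},
\]
and $Q_\infty(\nu)=\sum_c\lambda_{\min}(\theta_c(\nu))$. Every value of these functions is a lower bound to $E_0$.

For bounded cluster sizes and incidences, \cite{LRB} show that the relaxed energy is reached to within $\epsilon n$ after $\mathcal O(R^2/(n\epsilon^2))$ subgradient rounds on $Q_\infty$, or after $\mathcal O(R/(\sqrt n\,\epsilon))$ accelerated rounds on $Q_\beta$ with $\beta=\Theta(1/\epsilon)$. Each round costs $\mathcal O(n)$ operations. Here $R$ is the least Frobenius norm of a maximiser, and they assume that $R=\mathcal O(\sqrt n)$. This assumption always holds.

\begin{theorem}[Bounded messages]\label{thm:messages}
Suppose that every cluster has at most $k$ sites, every site lies in at most $k$ clusters, and $\|h_c\|\le1$ for all $c$. Then for every $\beta\in[1,\infty]$, the function $Q_\beta$ has a maximiser in which the norm of each message is bounded by a constant depending only on $k$ and $d$.
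\end{theorem}

The reason is that replacing one cluster by the maximally mixed state preserves consistency and changes the energy by $\mathcal O(1)$. The runtimes $\mathcal O(n/\epsilon^2)$ and $\mathcal O(n/\epsilon)$ of \cite{LRB} thus need no hypothesis on the messages. Taking for $C$ the nonempty subsets of balls of radius $r$, and applying Corollary~\ref{cor:energy} with $\epsilon/\Delta$ in place of $\epsilon$, we obtain:

\begin{corollary}
Fix $\Delta$, $d$ and $\epsilon>0$. There are $g_0$, $\gamma>0$ and a message passing algorithm using $\mathcal O(n)$ arithmetic operations with the following guarantee. If $G$ has maximum degree at most $\Delta$ and girth at least $g\ge g_0$, and $\|h_e\|\le1$ for all $e$, then its output $q$ satisfies $f_t^*-\epsilon n\le q\le E_0$ for all $2\le t\le e^{\gamma g}$.
\end{corollary}

\section{Discussion and future work}

On bounded-degree graphs of large girth, we have shown that the marginal hierarchy has a long plateau. It comes close to the cover energy at a constant level, and gains little more until the level is exponential in the girth.

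The main open problem is to make the radius explicit. We know only that it is finite and $\Omega(\epsilon^{-1/2})$. We also do not know whether it can be chosen independently of $d$ and $\Delta$.

The plateau is specific to marginal consistency. In the example of Proposition~\ref{prop:sharp}(c), the first level of the Lasserre hierarchy already certifies the spectral bound, because it imposes one global positivity constraint. This suggests that, on expanders, adding such a constraint to small geometric clusters is more useful than enlarging the clusters.

Finally, our splitting argument uses that each edge separates its component. It would be interesting to know what takes the place of the cover energy on expanding graphs with many short cycles.

\begin{thebibliography}{KSDN24}\small
\bibitem[AA21]{AA} R.~Alkabetz and I.~Arad. Tensor networks contraction and the belief propagation algorithm. \emph{Phys. Rev. Research} 3, 023073 (2021).
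\bibitem[And51]{And} P.~W.~Anderson. Limits on the energy of the antiferromagnetic ground state. \emph{Phys. Rev.} 83, 1260 (1951).
\bibitem[Ang80]{Ang} D.~Angluin. Local and global properties in networks of processors. \emph{STOC} (1980).
\bibitem[BLS15]{BLS} I.~Benjamini, R.~Lyons and O.~Schramm. Unimodular random trees. \emph{Ergodic Theory Dynam. Systems} 35 (2015). arXiv:1207.1752.
\bibitem[CMM09]{CMM} M.~Charikar, K.~Makarychev and Y.~Makarychev. Integrality gaps for Sherali--Adams relaxations. \emph{STOC} (2009).
\bibitem[Cut00]{Cut} N.~J.~Cutland. \emph{Loeb Measures in Practice: Recent Advances}, Chapter~1. Lecture Notes in Mathematics 1751, Springer (2000).
\bibitem[EL10]{EL} G.~Elek and G.~Lippner. Sofic equivalence relations. \emph{J. Funct. Anal.} 258 (2010). arXiv:0906.3619.
\bibitem[FFS24]{FFS} H.~Fawzi, O.~Fawzi and S.~O.~Scalet. Entropy constraints for ground energy optimization. \emph{J. Math. Phys.} 65 (2024). arXiv:2305.06855.
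\bibitem[GT18]{GT} M.~Ghosh and M.~Tulsiani. From weak to strong linear programming gaps for all constraint satisfaction problems. \emph{Theory of Computing} 14 (2018).
\bibitem[HV20]{HV} Y.~Huang and P.~O.~Vontobel. Characterizing the Bethe partition function of double-edge factor graphs via graph covers. \emph{ISIT} (2020).
\bibitem[IH08]{IH} S.~Ishizaka and T.~Hiroshima. Asymptotic teleportation scheme as a universal programmable quantum processor. \emph{Phys. Rev. Lett.} 101, 240501 (2008).
\bibitem[KSDN24]{KSDN} I.~Kull, N.~Schuch, B.~Dive and M.~Navascu\'es. Lower bounds on ground-state energies of local Hamiltonians through the renormalization group. \emph{Phys. Rev. X} 14, 021008 (2024).
\bibitem[KSV02]{KSV} A.~Kitaev, A.~Shen and M.~Vyalyi. \emph{Classical and Quantum Computation}. AMS (2002).
\bibitem[Lie73]{Lieb} E.~H.~Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11, 267 (1973).
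\bibitem[LP08]{LP} M.~S.~Leifer and D.~Poulin. Quantum graphical models and belief propagation. \emph{Ann. Phys.} 323, 1899 (2008).
\bibitem[LPS88]{LPS} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 261 (1988).
\bibitem[LRB26]{LRB} S.-K.~Lin, R.~Rivera Cardoso and R.~Bondesan. Local relaxation hierarchies for quantum ground state energies: convergence guarantees and message passing algorithms. arXiv:2609.40336 (2026).
\bibitem[LSM61]{LSM} E.~Lieb, T.~Schultz and D.~Mattis. Two soluble models of an antiferromagnetic chain. \emph{Ann. Phys.} 16, 407 (1961).
\bibitem[PH11]{PH} D.~Poulin and M.~B.~Hastings. Markov entropy decomposition: a variational dual for quantum belief propagation. \emph{Phys. Rev. Lett.} 106, 080403 (2011).
\bibitem[Wor72]{Wor} S.~L.~Woronowicz. On the purification of factor states. \emph{Commun. Math. Phys.} 28, 221 (1972).
\end{thebibliography}

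\appendix
\section{Proofs of theorems}\label{app}

\subsection{Proof of Theorem~\ref{thm:cover}}

We first describe how legs are glued, then how they are produced, and finally how all edges are split.

\subsubsection{Bonds and gluing}

Let $K,K'$ be finite-dimensional systems, the legs. Let $\alpha$ be a state on $uK$ and $\alpha'$ a state on $K'v$, with leg marginals $\kappa$ and $\kappa'$. We call an operator $W\succeq0$ on $KK'$ a \emph{bond} for $(\alpha,\alpha')$ if
\begin{equation}\label{eq:bond}
\Tr_{K'}[W(\id\otimes\kappa')]=\id_K,\qquad \Tr_K[W(\kappa\otimes\id)]=\id_{K'} .
\end{equation}
This is a form of the belief propagation fixed point condition for tensor networks \cite{AA}. Write
\[
\alpha\star\alpha':=\Tr_{KK'}[W(\alpha\otimes\alpha')].
\]
By \eqref{eq:bond}, the maps $X\mapsto X\star\alpha'$ and $X\mapsto\alpha\star X$ are quantum channels. Hence, if the states $\tilde\alpha,\tilde\alpha'$ also have leg marginals $\kappa,\kappa'$, then
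\begin{equation}\label{eq:stable}
\|\alpha\star\alpha'-\tilde\alpha\star\tilde\alpha'\|_1\le\|\alpha-\tilde\alpha\|_1+\|\alpha'-\tilde\alpha'\|_1 .
\end{equation}

The next lemma replaces postselection on $W$ by a choice of partner. It is in the spirit of port-based teleportation \cite{IH}, with almost all ports used at once.

\begin{lemma}[Gluing]\label{lem:glue}
For all $w\ge1$ and $\eta>0$ there is an integer $M$ with the following property. For each $0\preceq W\preceq w\id$ on $KK'$ there is a measurement on $K^{\otimes M}\otimes K'^{\otimes M}$, depending continuously on $W$, whose outcomes are permutations $\sigma$ of $[M]$. Apply it to $\alpha^{\otimes M}\otimes\alpha'^{\otimes M}$, and let $\Gamma(W,\alpha,\alpha')$ be the state of the pair $(u_y,v_{\sigma(y)})$, averaged over the outcome and over $y\in[M]$. If $W$ is a bond for $(\alpha,\alpha')$, then
\[
\|\Gamma(W,\alpha,\alpha')-\alpha\star\alpha'\|_1\le\eta .
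\]
\end{lemma}

\begin{proof}
Let $a=4/\eta$, let $T>aw$ be an integer, and put $c=a/T$ and $M=2^T$. Index the copies on each side by $\mathbb Z_2^T$, with standard basis $\mathbf e_1,\dots,\mathbf e_T$. To \emph{test} a pair of legs means to apply the measurement with Kraus operators $\sqrt{cW}$ (success) and $N=\sqrt{\id-cW}$ (failure).

In round $k=1,\dots,T$, for every $y$, test left copy $y$ against right copy $y+\mathbf e_k$ if both are still unmatched, and match them on success. After round $T$, pair the remaining copies by any fixed rule. This defines a measurement that is continuous in $W$.

Let $\alpha_k$ be the subnormalised state of a left copy on the event that it is unmatched after $k$ rounds, and define $\alpha_k'$ likewise. By translation symmetry these do not depend on the copy. The first $k$ rounds act independently on the cosets of $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$, and $y$ and $y+\mathbf e_{k+1}$ lie in different cosets. The two partners in round $k+1$ are therefore independent, and
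\[
\alpha_{k+1}=(1-\Tr\alpha_k')\,\alpha_k+\Tr_{K'v}[N(\alpha_k\otimes\alpha_k')N].
\]
We have $\|N-\id\|\le cw$ and $\|N-\id+cW/2\|\le c^2w^2/2$. With $\mathcal B(X)=\frac12\Tr_{K'v}(WX+XW)$, it follows that
\[
\|\alpha_{k+1}-\alpha_k+c\,\mathcal B(\alpha_k\otimes\alpha_k')\|_1\le2c^2w^2 .
\]
Moreover $\|\mathcal B(X)\|_1\le w\|X\|_1$, and $\mathcal B(\alpha\otimes\alpha')=\alpha$ by \eqref{eq:bond}. The same statements hold with the two sides exchanged.

Define $z_0=1$ and $z_{k+1}=z_k-cz_k^2$. Then $1/z_{k+1}\ge1/z_k+c$, so $z_T\le1/a$. Let $\delta_k$ be the larger of $\|\alpha_k-z_k\alpha\|_1$ and $\|\alpha'_k-z_k\alpha'\|_1$. Since $\|\alpha_k\otimes\alpha_k'-z_k^2\,\alpha\otimes\alpha'\|_1\le2\delta_k$, we get
\[
\delta_{k+1}\le(1+2cw)\delta_k+2c^2w^2,\qquad\text{and so}\qquad\delta_k\le cw\,e^{2aw}\quad(k\le T).
\]
The matches made in round $k+1$ contribute $c\,\alpha_k\star\alpha_k'$ to $\Gamma$. This is within $2cw\delta_k$ of $cz_k^2\,\alpha\star\alpha'$. As $\sum_{k<T}cz_k^2=1-z_T$, the contribution of all rounds is within $\xi=2a^2w^2e^{2aw}/T$ of $(1-z_T)\,\alpha\star\alpha'$. The remaining pairs contribute a positive operator of trace at most $z_T+\xi$. The total error is at most $2z_T+2\xi$, which is at most $\eta$ for large $T$.
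\end{proof}

Now give each vertex $v$ of a finite graph $G$ a leg $K_{v,e}$ for each incident edge, and any state $\tau_v$ on its qudit and legs. Let $\tau_{v,e}$ be the marginal on $vK_{v,e}$, and choose any operators $0\preceq W_e\preceq w\id$. Prepare $M$ copies of every $\tau_v$ and perform the measurement of Lemma~\ref{lem:glue} for every edge. The outcomes specify an $M$-cover and leave a state on its qudits. Different edges measure different legs, so averaging over the outcomes gives
\begin{equation}\label{eq:point}
\big(\Gamma(W_e,\tau_{u,e},\tau_{v,e})\big)_{e=(u,v)\in E}\in\mathbb M^{(M)}(G).
\end{equation}
Note that \eqref{eq:point} does not require the $W_e$ to be bonds.

\subsubsection{Legs from the canonical purification}

By a state $\omega$ on a countable set $L$ of finite-dimensional systems we mean a consistent family $(\omega_A)$ on its finite subsets. Fix a basis for each system. For finite $A$, let $\bar A$ be a second copy of $A$, and let $\Omega_A$ be the pure state on $A\bar A$ with vector $(\omega_A^{1/2}\otimes\id)\sum_i\ket i\ket i$. If a bar on a matrix denotes complex conjugation, then
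\[
\Tr[\Omega_A(a\otimes\bar b)]=q_A(b,a):=\Tr\big(b^\dagger\omega_A^{1/2}a\,\omega_A^{1/2}\big).
\]
The sesquilinear form $q_A$ satisfies $0\le q_A(a,a)\le\|a\|^2$.

Lieb's theorem \cite{Lieb} states that $\rho\mapsto\Tr(a^\dagger\rho^{1/2}a\rho^{1/2})$ is concave on positive semidefinite matrices. Averaging $\omega_{A'}$ over the unitaries on $A'\setminus A$ therefore gives
\begin{equation}\label{eq:mono}
q_{A'}(a,a)\le q_A(a,a)\qquad\text{if $A\subseteq A'$ and $a$ acts on $A$.}
\end{equation}
By monotonicity and polarisation, $q_C:=\lim_{A\uparrow C}q_A$ exists for every $C\subseteq L$, and \eqref{eq:mono} extends to infinite sets. Thus the states $\Omega_A$ converge on finite subsystems to a state $\Omega_C$ on $C\cup\bar C$. This is the canonical purification, compare \cite{Wor}. Its marginal on a finite set $A\subseteq C$ is $\omega_A$, and its marginal on $\bar A$ is $\bar\omega_A$.

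\begin{lemma}\label{lem:mirror}
Let $A\subseteq C\subseteq L$ with $A$ finite, and let $u$ be a qudit in $A$, with matrix units $E_{ij}$. Then
\[
\big\|(\Omega_C)_{u\bar A}-(\Omega_A)_{u\bar A}\big\|_1\le\zeta_u(A,L):=d\Big(\sum_{i,j=1}^d(q_A-q_L)(E_{ij},E_{ij})\Big)^{1/2},
\]
and $\zeta_u(A,L)\to0$ as $A\uparrow L$.
\end{lemma}

\begin{proof}
An operator of norm at most one on $u\bar A$ has the form $\sum_{ij}E_{ij}\otimes\bar b_{ij}$ with $\|b_{ij}\|\le1$. Its expectations in the two states differ by $\sum_{ij}(q_A-q_C)(b_{ij},E_{ij})$. By \eqref{eq:mono}, the form $q_A-q_C$ is positive semidefinite on the operators on $A$. The Cauchy--Schwarz inequality gives
\[
|(q_A-q_C)(b_{ij},E_{ij})|^2\le q_A(b_{ij},b_{ij})\,(q_A-q_C)(E_{ij},E_{ij})\le(q_A-q_L)(E_{ij},E_{ij}).
\]
Summing the $d^2$ terms proves the bound. The last claim follows from the definition of $q_L$.
\end{proof}

The bound involves neither the dimension of $A$ nor the intermediate set $C$. To restore the correlations between two sides, we use a version of the mutual density operator of \cite{LP}.

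\begin{lemma}\label{lem:ratio}
Let $A,A'$ be disjoint finite sets. There is $W\succeq0$ on $\bar A\bar A'$ that satisfies \eqref{eq:bond} with $\kappa=\bar\omega_A$ and $\kappa'=\bar\omega_{A'}$, and for which $\Tr_{\bar A\bar A'}[W(\Omega_A\otimes\Omega_{A'})]=\omega_{AA'}$.
\end{lemma}

\begin{proof}
Let $\Pi,\Pi'$ be the support projectors of $\omega_A,\omega_{A'}$, and let $\pi=\omega_A\otimes\omega_{A'}$. The state $\omega_{AA'}$ is supported in $\Pi\otimes\Pi'$. With inverses taken on the support, put
\[
X=\pi^{-1/2}\omega_{AA'}\pi^{-1/2}+\id-\Pi\otimes\Pi',\qquad W=\bar X .
\]
Then $\Tr_{A'}[X(\id\otimes\omega_{A'})]=\Pi+(\id-\Pi)=\id$, and symmetrically for $A$. Conjugating gives \eqref{eq:bond}. Finally, $\Tr_{\bar A\bar A'}[W(\Omega_A\otimes\Omega_{A'})]=\pi^{1/2}X\pi^{1/2}=\omega_{AA'}$.
\end{proof}

\subsubsection{Splitting all edges}

Suppose that Theorem~\ref{thm:cover} fails for some $\Delta,d,\epsilon$, and let $\eta=\epsilon/5$. For each $j$ it then fails with $r=j$ and $M=j!$. So there are a graph $G_j=(V_j,E_j)$ of girth greater than $4j$ and a point $\mu^j\in\mathbb B_j(G_j)$ at distance more than $\epsilon$ from $\mathbb M^{(j!)}(G_j)$. By the minimax theorem there is a probability distribution $p_j$ on $E_j$ such that
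\begin{equation}\label{eq:bad}
\sum_{e\in E_j}p_j(e)\,\|\mu'_e-\mu^j_e\|_1>\epsilon\qquad\text{for all }\mu'\in\mathbb M^{(j!)}(G_j).
\end{equation}
We fix a consistent extension of $\mu^j$ to the subsets of balls of radius $j$.

\paragraph{The limit graph.}
Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. We use the following standard facts on Loeb measures \cite{Cut}. The ultraproduct of finite probability spaces $(X_j,p_j)$ carries a probability measure $p$ on the $\sigma$-algebra generated by the ultraproducts of subsets. If $f_j:X_j\to\mathbb R$ are uniformly bounded, their ultralimit $f$ is measurable, and $\int f\,dp=\lim_{\mathcal U}\sum_xp_j(x)f_j(x)$. Conversely, every bounded measurable function equals such an ultralimit almost everywhere. If a function takes values in a compact convex subset of a Euclidean space, the $f_j$ can be chosen with values in that set, by nearest-point projection.

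Let $\mathbf G=(\mathbf V,\mathbf E)$ be the ultraproduct of the $G_j$, and let $p$ be the Loeb measure on $\mathbf E$. The graph $\mathbf G$ is a forest of degree at most $\Delta$, so its components are countable. The limits $\mu_A=\lim_{\mathcal U}\mu^j_{A_j}$ define a state on each component.

Number the neighbours of every vertex of $G_j$. Vertices near a given vertex or edge of $\mathbf G$ can then be addressed by words in $[\Delta]$, and following a fixed word is a measurable map. We call data attached to finite sets of vertices \emph{measurable} if, for each fixed list of addresses, the dimensions and matrix entries are measurable functions of the base point. Tensor factors are ordered by their addresses. Every construction below uses only Borel operations on finite matrices and pointwise limits of sequences, so it preserves measurability.

\paragraph{Partial splittings.}
A \emph{partial splitting} consists of the following measurable data:
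\begin{itemize}
\item a set $S\subseteq\mathbf E$ of split edges;
\item for each $e=(u,v)\in S$, finite-dimensional legs $K_{u,e},K_{v,e}$ and an operator $W_e$ on them;
\item a state $\omega$ on each component of $\mathbf G-S$, where a vertex now stands for its qudit together with its legs.
\end{itemize}
We require that
\begin{enumerate}
\item[(i)] on the qudits of each component, $\omega$ agrees with $\mu$;
\item[(ii)] for each $e=(u,v)\in S$, the operator $W_e$ is a bond for the marginals $\omega_{u,e}$ and $\omega_{v,e}$ of $\omega$ on $uK_{u,e}$ and $K_{v,e}v$, and $\|\omega_{u,e}\star\omega_{v,e}-\mu_e\|_1\le\eta$.
\end{enumerate}
One partial splitting \emph{extends} another if it retains all its split edges, legs and bonds, and if on each new component the new state restricts to the old state on the old systems.

\begin{lemma}\label{lem:step}
A partial splitting with $p(S)<1$ has an extension with $p(S')>p(S)$.
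\end{lemma}

\begin{proof}
Let $e=(u,v)\notin S$. Deleting $e$ divides its component in $\mathbf G-S$ into two parts $L_{u,e}\ni u$ and $L_{v,e}\ni v$. For $x\in\{u,v\}$, let $A^l_{x,e}$ consist of the vertices of $L_{x,e}$ within distance $l$ of $x$. By Lemma~\ref{lem:mirror}, there is a least $l=l(e)$ such that $\zeta_x(A^l_{x,e},L_{x,e})\le\eta/2$ at both endpoints. Choose $l$ for which $\{e\notin S:l(e)=l\}$ has positive measure.

The edges of each $G_j$ can be coloured, with a number of colours depending only on $\Delta$ and $l$, so that distinct edges of the same colour are at distance more than $2l$. This gives a finite measurable colouring of $\mathbf E$ with the same property. Intersecting the set above with a suitable colour class, we obtain a set $D$ of positive measure. The sets $A_{x,e}:=A^l_{x,e}$, for $e\in D$ and $x\in e$, are pairwise disjoint, and none contains an edge of $D$.

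Put $S'=S\cup D$. For each component $C$ of $\mathbf G-S'$, form $\Omega_C$ from the restriction of $\omega$ to $C$. For every endpoint $x\in C$ of an edge $e\in D$, declare $\bar A_{x,e}$ to be the new leg $K_{x,e}$ at $x$. These are disjoint subsystems of $\bar C$. Discard the rest of $\bar C$. The resulting state restricts to $\omega$ on the old systems, so (i) holds, and so does (ii) for the edges of $S$.

For $e=(u,v)\in D$, let $W_e$ be given by Lemma~\ref{lem:ratio} for the old state on $A_{u,e}\cup A_{v,e}$. The new leg marginals are exactly $\bar\omega_{A_{u,e}}$ and $\bar\omega_{A_{v,e}}$, so $W_e$ is a bond. The new component $C$ of an endpoint $x$ satisfies $A_{x,e}\subseteq C\subseteq L_{x,e}$. By Lemma~\ref{lem:mirror}, the new marginal on $xK_{x,e}$ is within $\eta/2$ of the corresponding marginal of $\Omega_{A_{x,e}}$. By Lemma~\ref{lem:ratio} and (i), the $\star$-product of the latter two marginals is exactly $\mu_e$. Now \eqref{eq:stable} gives (ii).
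\end{proof}

Start with $S=\emptyset$ and $\omega=\mu$, and apply Lemma~\ref{lem:step} by transfinite recursion. At a countable limit ordinal, take the union of the split edges, legs and bonds. A finite subset of a limit component lies within one component at every earlier stage. It has finitely many legs, so they are all present at some earlier stage, and its marginal is constant from then on. These marginals define the limit state. It satisfies (i) and (ii), and it is measurable as a pointwise limit along a cofinal sequence.

A strictly increasing well-ordered family of real numbers is countable. The recursion therefore stops at a countable ordinal, with $p(S)=1$.

\paragraph{Return to finite graphs.}
Choose an integer $w$ such that the set $S_w$ of split edges with $\|W_e\|\le w$ and both leg dimensions at most $w$ has measure at least $1-\eta$. Discard the legs of all other edges. Embed each remaining leg in $\mathbb C^w$, and extend $W_e$ by the identity on the orthogonal complement of its original space. This preserves (ii). Give each edge outside $S_w$ two legs $\mathbb C^w$ in a fixed state, and put $W_e=\id$. Let $\tau_v$ be the resulting state of the qudit and legs at $v$.

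Equip $\mathbf V$ with the law of a uniformly chosen endpoint of a $p$-random edge, which is again a Loeb measure. Treating each vertex degree separately, we find states $\tau_v^j$ and operators $0\preceq W_e^j\preceq w\id$ on $G_j$ whose ultralimits are $\tau_v$ and $W_e$ almost everywhere.

Let $M$ be given by Lemma~\ref{lem:glue} for $w$ and $\eta$, and let $\mu'^j\in\mathbb M^{(M)}(G_j)$ be the point \eqref{eq:point} built from these data. Since $\Gamma$ is continuous, the ultralimit of $\mu'^j_e$ is $\Gamma(W_e,\tau_{u,e},\tau_{v,e})$ for almost every $e$. On $S_w$, this is within $2\eta$ of $\mu_e$, by Lemma~\ref{lem:glue} and (ii). Elsewhere the distance is at most $2$. Hence
\[
\lim_{\mathcal U}\sum_{e\in E_j}p_j(e)\,\|\mu'^j_e-\mu^j_e\|_1\le4\eta<\epsilon .
\]
As $M$ divides $j!$ for $j\ge M$, this contradicts \eqref{eq:bad} and proves Theorem~\ref{thm:cover}.\qed

\subsection{Proof of Theorem~\ref{thm:collapse}}

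A cover can be viewed as an instance of Unique Games. The next lemma adapts the method of \cite{CMM}, in which a kernel that is positive on small sets is rounded with Gaussians. We prove the positivity by counting non-backtracking walks.

\begin{lemma}[Local sections]\label{lem:sections}
For all $M$ and $\eta>0$ there are $g_0$ and $\gamma>0$ with the following property. Let $\tilde G$ be an $M$-cover of a graph of girth at least $g\ge g_0$, and let $2\le t\le e^{\gamma g}$. Then there are probability distributions on maps $s:S\to[M]$, one for each $S\subseteq V$ with $|S|\le t$, that are consistent under restriction. For every edge $e=(u,v)$, the event $s(v)=\sigma_e(s(u))$ has probability at least $1-\eta$, and conditioned on it $s(u)$ is uniform.
\end{lemma}

\begin{proof}
Consider two standard Gaussian vectors in $\mathbb R^M$ that are jointly Gaussian with cross-covariance $\lambda^2\id$. Choose $\lambda\in(0,1)$ so close to $1$ that their largest coordinates have the same index with probability at least $1-\eta$. Put $\gamma=\frac1{20}\ln(1/\lambda)$ and $L=\lfloor g/2\rfloor-1$. For vertices $a,b$ of $\tilde G$, define
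\[
K(a,b)=\begin{cases}\lambda^{\operatorname{dist}(a,b)}&\text{if }\operatorname{dist}(a,b)\le L,\\0&\text{otherwise,}\end{cases}
\qquad\Sigma=\lambda K+(1-\lambda)\id .
\]
We claim that $\Sigma$ is positive semidefinite on $S\times[M]$ whenever $|S|\le t$.

Let $J$ be the subgraph of $G$ formed by $S$ and all paths of length at most $L$ between points of $S$. There is at most one such path for each pair. So $J$ has $m\le t^2(L+1)$ vertices, and $m\le\lambda^{-L/4}$ if $g_0$ is large. Let $\tilde J$ be its preimage in $\tilde G$, and let $A_k(a,b)$ count the non-backtracking walks of length $k$ from $a$ to $b$ in $\tilde J$.

By the girth condition, the non-backtracking walks in $J$ with a given start and a given length at most $L$ have distinct endpoints, so there are at most $m$ of them. Walks lift uniquely, and hence the row sums of the symmetric matrix $A_k$ are at most $m^{\lceil k/L\rceil}$. For $k>L$ this gives $\|A_k\|\le m^{2k/L}\le\lambda^{-k/2}$. The series $F(x)=\sum_{k\ge0}x^kA_k$ thus converges uniformly on $[0,\lambda]$, and for large $g_0$,
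\begin{equation}\label{eq:tail}
\Big\|\sum_{k>L}\lambda^kA_k\Big\|\le\sum_{k>L}\lambda^{k/2}\le1-\lambda .
\end{equation}
Let $D$ be the degree matrix of $\tilde J$. The recurrences $A_2=A_1^2-D$ and $A_{k+1}=A_kA_1-A_{k-1}(D-\id)$, for $k\ge2$, give
\[
F(x)\big(\id-xA_1+x^2(D-\id)\big)=(1-x^2)\id .
\]
So $F(x)$ is symmetric, invertible and continuous on $[0,\lambda]$. Since $F(0)=\id$, it follows that $F(\lambda)\succ0$.

A non-backtracking walk of length at most $L$ in $\tilde G$ is the unique geodesic between its endpoints. If both endpoints lie over $S$, it projects to a path in $J$. Thus $\sum_{k\le L}\lambda^kA_k$ agrees with $K$ on $S\times[M]$. By \eqref{eq:tail}, $K\succeq-(1-\lambda)\id$ on this set, which proves the claim.

For each $S$, draw a centred Gaussian vector $(\xi_{v,y})$ on $S\times[M]$ with covariance $\Sigma$, and let $s(v)=\arg\max_y\xi_{v,y}$. These laws are consistent, because $\Sigma$ does not depend on $S$. Distinct lifts of one vertex are at distance at least $g$. Hence, for $e=(u,v)$, the vectors $(\xi_{u,y})_y$ and $(\xi_{v,\sigma_e(y)})_y$ are standard Gaussians with cross-covariance $\lambda^2\id$. The probability bound follows from the choice of $\lambda$, and uniformity from permutation symmetry.
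\end{proof}

To prove Theorem~\ref{thm:collapse}, take $r$ and $M$ from Theorem~\ref{thm:cover} with error $\epsilon/2$. Take $\gamma$ and $g_0>4r$ from Lemma~\ref{lem:sections} with $\eta=\epsilon/4$. For a state $\rho$ on an $M$-cover, define
\[
\mu'_S=\mathbb E_s\big[\rho_{\{(v,s(v))\,:\,v\in S\}}\big],\qquad|S|\le t .
\]
This is a consistent family of density matrices, and $\|\mu'_e-\rho^{\rm av}_e\|_1\le2\eta$ for every edge. By convexity, every point of $\mathbb M^{(M)}(G)$ is within $\epsilon/2$ of $\mathbb L_t(G)$. Theorem~\ref{thm:cover} and the triangle inequality complete the proof.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

\paragraph{(a)}
We use a history state \cite{KSV} in which one qubit travels along the chain. Let $m=2r$ and label the sites $0,\dots,m+1$. Each has basis $\ket0,\ket1,\ket a,\ket b$. Let $P$ project onto the span of $\ket0,\ket1$, and let $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$. The terms are the projectors with the following kernels, where $x$ ranges over $\{0,1\}$:
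\begin{align*}
\ker h_{0,1}&=\operatorname{span}\{\ket{xa},\ket\Phi\},\\
\ker h_{i,i+1}&=\operatorname{span}\{\ket{aa},\ket{bb},\ket{xb}+\ket{ax}\}\qquad(1\le i<m),\\
\ker h_{m,m+1}&=\operatorname{span}\{\ket{bx},\ket\Phi\}.
\end{align*}
Define the isometry $U\ket x=m^{-1/2}\sum_{i=1}^m\ket{a^{i-1}x\,b^{m-i}}$. The state $(\id\otimes U)\ket\Phi$ on sites $0,\dots,m$ and the state $(U\otimes\id)\ket\Phi$ on sites $1,\dots,m+1$ both have zero energy. Both have marginal $UU^\dagger/2$ on the overlap. Hence $b_r^*=0$.

Suppose that a consistent family on all sets of at most three sites has zero energy. On $\ker h_{i,i+1}$, the ranges of $P_i$ and $P_{i+1}$ consist of the vectors $\ket{\psi b}$ and $\ket{a\psi}$, and the two projections of any vector carry the same $\psi$. Applying this to $\mu_{0,i,i+1}$ shows that the matrix $P_i\mu_{0,i}P_i$ does not depend on $i\in[m]$. By $h_{0,1}$, it equals $\kappa\ket\Phi\bra\Phi$ for some $\kappa\ge0$.

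The positive operator $P_m\mu_{0,m,m+1}P_m$ then has marginals proportional to $\ket\Phi\bra\Phi$ on both $\{0,m\}$ and $\{m,m+1\}$. This forces $\kappa=0$. So each of the sites $1,\dots,m$ is supported on $\ket a,\ket b$. The terms now force site $1$ to be $a$, neighbouring sites to agree, and site $m$ to be $b$. This is impossible, and by compactness $f_3^*>0$.

\paragraph{(b)}
The ring with an even number $m$ of sites has ground state energy $-2/\sin(\pi/m)$ \cite{LSM}. For $m=2r+2$, the marginals of a translation invariant ground state of this ring define a point of $\mathbb B_r(G)$. Therefore
\[
\frac{b_r^*}n\le-\frac2{m\sin(\pi/m)}\le-\frac2\pi-\frac\pi{3m^2}.
\]
An open chain of $t$ sites differs by at most two terms from an even ring of $t$ or $t+1$ sites, so its ground state energy is $-2t/\pi+\mathcal O(1)$. Averaging over all intervals of $t$ sites gives $f_t^*/n\ge-2/\pi-\mathcal O(1/t)$.

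\paragraph{(c)}
Lubotzky, Phillips and Sarnak \cite{LPS} construct arbitrarily large non-bipartite $6$-regular graphs with $n\le5^{3g/2}$ and least adjacency eigenvalue at least $-2\sqrt5$. If $g>4r$, the uniform mixtures of the two proper $2$-colourings of each ball are consistent, so $b_r^*=-|E|$. On the other hand, $f_n^*=E_0\ge-\sqrt5\,n=-(\sqrt5/3)|E|\ge-\frac34|E|$.\qed

\subsection{Proof of Theorem~\ref{thm:messages}}

Maximising $Q_\beta$ is dual to minimising $\sum_c\big(\Tr(h_c\mu_c)-S(\mu_c)/\beta\big)$ over consistent families, where $S$ is the von Neumann entropy. The maximally mixed family is strictly feasible. Hence there are a maximiser $\nu$ and a consistent family $\mu$ such that each $\mu_c$ minimises $\Tr(\theta_c\rho)-S(\rho)/\beta$ over states $\rho$, where $\theta_c=\theta_c(\nu)$. Put $P_c=\theta_c-\lambda_{\min}(\theta_c)\id\succeq0$. Comparison with a ground state of $\theta_c$ gives $\Tr(P_c\mu_c)\le k\ln d$.

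Fix a cluster $c_0$. Let $\mu'$ be obtained from $\mu$ by applying the completely depolarising channel to every site of $c_0$. This family is consistent, and it differs from $\mu$ only on the at most $k^2$ clusters that meet $c_0$. The messages cancel in $\sum_c\Tr(\theta_c\mu_c)$ for any consistent family, so
\[
\sum_{c\,\cap\,c_0\ne\emptyset}\Tr[P_c(\mu'_c-\mu_c)]=\sum_{c\,\cap\,c_0\ne\emptyset}\Tr[h_c(\mu'_c-\mu_c)]\le2k^2 .
\]
Every $\Tr(P_c\mu'_c)$ is nonnegative, and $\mu'_{c_0}$ is maximally mixed. Therefore
\[
\|P_{c_0}\|\le\Tr P_{c_0}\le B:=d^kk^2(2+k\ln d).
\]

It remains to remove the redundancy in the messages. Choose a single-site basis of Hermitian matrices that contains the identity and is orthonormal for the normalised trace, and expand all operators in products of these. Fix a product other than the identity. Its coefficients in the messages form a flow on the inclusion graph of the at most $k$ clusters that contain its support. The net inflow at $c$ is its coefficient in $P_c-h_c$, which has modulus at most $B+1$.

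Replace this flow by the flow on a spanning forest with the same net inflows. No $\theta_c$ changes, and every coefficient now has modulus at most $k(B+1)$. Do this for every such product. Finally, delete the identity components of the messages. This shifts the $\theta_c$ by constants that sum to zero, and so leaves $Q_\beta$ unchanged. Each message has fewer than $d^{2k}$ remaining coefficients, so its norm is bounded in terms of $k$ and $d$.\qed

\end{document}
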